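# Fictitious Play in Extensive-Form Games with Identical Interests Can Emulate Every Finite Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fictitious play in repeated extensive-form games in which only the realized play-paths are observed. In normal-form games, identical interests force the empirical frequencies toward equilibrium. We show that in extensive-form games they permit the dynamics of arbitrary games. For any given action sets, we construct a game tree with perfect recall and an open set of common payoff functions for which a group of players can reproduce, move for move, fictitious play in any general-sum game with those action sets and rational payoffs. The empirical frequencies can therefore cycle forever, away from the Nash equilibria, with or without inertia. With inertia, this has positive probability for every rational payoff function in the open set and all initial beliefs. These results answer two questions of Castiglione and Arslan in the negative. We then show that, if moves are observed after each stage, inertia alone makes the play-path settle for almost every common payoff function.

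## I. INTRODUCTION

In *fictitious play* (FP), each player best replies to the empirical frequencies of past moves [1]. The frequencies approach equilibrium in zero-sum games [2], but they can cycle in general-sum games [3]. Monderer and Shapley [4] proved that they approach equilibrium whenever the players have identical interests. This result underlies much of the use of FP in distributed control.

Convergence of the moves themselves is usually obtained by adding inertia, a fixed probability of repeating one's previous move. With bounded or fading memory, inertia leads to pure equilibria in large classes of normal-form games [5], [6]. With full memory, the same holds for joint strategy FP in potential games without ties [7], a process that coincides with FP for two players. For more players, generic results are known for continuous-time FP [8] and for smooth FP with two actions per player [9].

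In an extensive-form game, the belief about an information set is updated only when that set is reached. The reference [10] shows that wrong beliefs off the play-path can then sustain non-Nash outcomes. The reference [11] avoids this difficulty by treating FP as preplay reasoning.

Our starting point is the work of Castiglione and Arslan [12] on FP with observed play-paths and identical interests. They give a Monderer–Shapley theorem under an assumption on unvisited information sets. They also obtain convergence of the play-paths when the terminal payoffs are distinct and the players use both inertia and fading memory. They leave open whether the Monderer–Shapley theorem holds for all game trees, and whether inertia suffices without fading memory.

Our first main result is that, on general game trees, identical interests permit whatever FP can do in a general-sum game. We construct identical-interest games in which some of the players follow exactly the FP process of another, arbitrary game. Taking Shapley's game gives a negative answer to both questions, with frequencies that fail to converge even at information sets visited in every round. The failure occurs on an open set of payoff functions. With inertia, a single game with a single initial state emulates each rational game of a given size with positive probability. Universality results are known for the replicator dynamics in general matrix games [13]. Here the emulation is exact, and the emulating game has identical interests.

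Our second main result identifies a class in which inertia does suffice. If moves are observed after each stage, then FP with inertia and full memory settles on one play-path, for almost every common payoff function. This covers normal-form games with any number of players.

Section II describes the model. Section III proves the emulation theorem, and Section IV proves the convergence theorem. Section V discusses what remains open.

## II. SETUP

### A. Stage Game

The stage game is a finite extensive-form game with perfect recall and no chance moves. We write $H$ for its information sets, $A^h$ for the moves at $h\in H$, and $Z$ for its terminal nodes. All players have the same payoff function $u\in\mathbb R^Z$.

A joint strategy $f$ assigns a distribution $f(\cdot|h)$ on $A^h$ to each $h$. Its expected payoff $u(f)$ is *multi-affine*, that is, affine in each $f(\cdot|h)$. Let $(a,f^{-h})$ be the strategy that plays $a$ at $h$ and agrees with $f$ elsewhere. Define
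$$BR^h(f):=\arg\max_{a\in A^h}u(a,f^{-h}),\qquad V(f):=\sum_{h\in H}\Big[\max_{a\in A^h}u(a,f^{-h})-u(f)\Big].$$
The summands are the *optimality gaps*. The function $V$ is continuous and vanishes at every Nash equilibrium. Its zeros are the equilibria of the agent form, and these are exactly the Nash equilibria if no player moves twice on a path.

### B. Repeated Game, Fictitious Play and Inertia

The *state* before a round specifies, for each $h$, a nonnegative weight for each move, a belief $f(\cdot|h)$, and a remembered move. The belief is proportional to the weights, unless they are all zero, in which case it is an arbitrary initial belief. We write $f_t$ for the beliefs before round $t$.

Each $h$ has a parameter $\alpha^h\in[0,1)$. When $h$ is reached in round $t$, an independent coin lets its player *revise* with probability $1-\alpha^h$. If he does not revise, or if his remembered move lies in $BR^h(f_t)$, he plays the remembered move. Otherwise he selects a move in $BR^h(f_t)$ by any rule based on the past. The move played is remembered, and its weight increases by one. Note that a node reached in an earlier round has positive probability under the current beliefs.

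The process is *without inertia* if every $\alpha^h=0$, and *with inertia* if every $\alpha^h>0$. An initial state with all weights zero is an *empirical start*. This is the initialization used in [12]. The inertial process in [12] omits revisions in the first round, which affects none of our results with empirical starts.

The following example shows how a node can keep a large probability under the beliefs without ever being reached. It uses the familiar miscoordination of FP in $2\times2$ games [14].

**Example 1.** Players 1 and 2 simultaneously choose 0 or 1. The profiles $(0,1)$, $(1,0)$, $(0,0)$ pay $0$, $1$, $3$. After $(1,1)$, player 3 chooses between the payoffs 2 and 4, and the initial belief about him is uniform.

Suppose that move 1 of player 1 and move 0 of player 2 both have belief probability $x$. Each of these moves then has advantage $3-5x$ over its alternative. Consider FP without inertia from an empirical start with $x=1$ and remembered moves $(0,1)$. Only $(0,1)$ and $(1,0)$ are ever played, and $x\to3/5$. Player 3 is never reached, and his optimality gap $x(1-x)$ tends to $6/25$.

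This example relies on an exact coincidence and on the absence of inertia, and its frequencies still converge. The next section shows that much more can go wrong.

## III. EMULATION OF ARBITRARY GAMES BY IDENTICAL INTEREST GAMES

Fix ordered action sets $B^1,\dots,B^n$, each with at least two elements, and let $K:=\sum_i|B^i|$. Let $\Gamma$ be any normal-form game on these sets with rational payoff functions $g^1,\dots,g^n$. By *FP in $\Gamma$* we mean the process of Section II with the payoffs $g^i$, in which a revising player always takes his first best reply in the given order. It starts with equal positive weights on all actions and with the first actions remembered.

Our games will contain $n$ *principal players*, each with one information set and with move set $B^i$. Let $E_\Gamma$ be the event that both of the following hold:

- From some round on, the principal players are reached in every round, and their moves are those of FP in $\Gamma$ run with the same revision coins.
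- $\liminf_{t\to\infty}V(f_t)\ge1/2$.

**Theorem 1.** *For every integer $r\ge2K+5$, there are a game tree with perfect recall, in which each player has one information set, and a nonempty open set $\mathcal U_r$ of common payoff functions with distinct terminal payoffs, such that the following hold for every $u\in\mathcal U_r$ and every $\Gamma$.*

*(i) For any parameters $\alpha^h\in[0,1)$ and any $\delta>0$, some initial state gives $\Pr[E_\Gamma]\ge1-\delta$.*

*(ii) With inertia, some empirical start gives $\Pr[E_\Gamma]>0$. If $u$ is rational-valued, the initial beliefs may be arbitrary, and the initial moves can be chosen independently of $u$ and $\Gamma$.*

*(iii) Without inertia, if $r$ exceeds a bound depending only on $\Gamma$, then $E_\Gamma$ occurs surely from some empirical start.*

Before proving the theorem, we apply it to Shapley's game. Here $B^1=B^2=\mathbb Z_3$, and a player receives 1 if his action equals the other's action plus one, and 0 otherwise. We order the actions so that the first actions are $(1,0)$.

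**Corollary 1.** *Let $\Gamma$ be Shapley's game. Almost surely on $E_\Gamma$, the empirical frequencies of the principal players do not converge, the play-path changes infinitely often, and the beliefs eventually stay a positive distance from the Nash equilibria.*

*Proof.* We check that the cycle in [3] survives inertia. In a profile with actions $\beta+1$ and $\beta$, call the players the winner and the loser. We claim that every profile played has this form, that the winner's first best reply is $\beta+1$, and that the loser's is $\beta$ or $\beta+2$.

This holds initially. Playing such a profile raises only the winner's cumulative payoff for $\beta+1$ and the loser's for $\beta+2$, so the condition on best replies persists. The only possible switch is the loser's switch to $\beta+2$. It exchanges the roles, and both players are then using their first best replies. This proves the claim.

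Since the winner plays a best reply, the loser always plays an action of maximal weight. Hence the sum of the two players' largest frequencies has lower limit at least 1. At the unique equilibrium of $\Gamma$, which is uniform, this sum is $2/3$.

Both players almost surely revise infinitely often. If the frequencies converged, every action that is not a best reply to the limit would eventually be abandoned, and the limit would be an equilibrium of $\Gamma$. So they do not converge, and the play-path is not eventually constant. The last assertion follows from the continuity of $V$. ∎

Thus both questions of [12] have negative answers, even if one excludes an arbitrary nowhere dense set of payoff functions.

The proof of Theorem 1 combines three devices. First, a player who errs once in $N$ visits has error frequency $1/N$, so the beliefs can count events. Second, the beliefs at nodes that are no longer reached can make the expected payoff agree with a prescribed multi-affine function, up to an error that vanishes to high order when certain frequencies equal $1/2$. Third, the counts can keep those frequencies near $1/2$ while the play avoids those nodes.

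### A. The Game

Define $c^j\in\{-1,+1\}^r$ for $j\in\mathbb Z_{2r}$, with coordinates indexed by $k=0,\dots,r-1$, as follows. For $0\le j<r$, let $c^j_k=+1$ exactly when $k<j$, and let $c^{j+r}=-c^j$. The step from $c^j$ to $c^{j+1}$ changes only coordinate $j\bmod r$. These are the states of a Johnson counter. Let $C:=\{c^j:j\in\mathbb Z_{2r}\}$.

The *main part* of the game has three steps.

1. The principal players choose $b=(b^i)$. Simultaneously, $r$ *ring players* choose $c\in\{-1,+1\}^r$, and a *starter* chooses $s\in\{0,1\}$.

2. There is a set $J$ of $2r+K$ players called *counters*. Counter $j\in\mathbb Z_{2r}$ watches the event $c=c^j$. Counter $(i,\beta)$, for $\beta\in B^i$, watches the event $b^i=\beta$. A counter is called if his event occurs, or $s=1$, or $c\notin C$. The called counters move in a fixed order. Each chooses $e_j\in\{0,1\}$, knowing only that he was called.

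3. If $c\in C$, the game ends. Otherwise the history $\omega=(c,s,b,e)$ leads to a player of its own, *tuner* $\omega$, who ends the game by choosing 0 or 1.

Before the main part there is a chain of players called *gates*, one for each tuner. Gate $\omega$ chooses *pass* or *stop*. Stopping leads to a second node in the information set of tuner $\omega$, whose move then ends the game. The main part is played if all gates pass. Each player has one information set and no path meets it twice, so the game has perfect recall.

Let $\eta:=1/(10r)$ and $M:=|J|+4$. At a terminal node with $c\in C$, let $L:=1+s+\sum_{j\text{ called}}e_j$. We let $\mathcal U_r$ consist of the payoff functions with distinct values that satisfy the following conditions.

- **(U1)** At terminal nodes with $c=c^0$, we have $|u+L|<\eta$. At those with $c\in C\setminus\{c^0\}$, we have $|u|<\eta$.
- **(U2)** In the main part, $u(\omega,0)<-M$ and $u(\omega,1)>M$ for every tuner $\omega$.
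- **(U3)** After a gate stops, the tuner's move 1 pays more than his move 0. Both pay less than every terminal node that follows a pass at that gate.

This set is open and nonempty. By (U3), a gate that remembers *pass* passes forever.

### B. The Payoff Perceived by the Players

Fix $u\in\mathcal U_r$ and $\Gamma$. After scaling, we may assume that the $g^i$ are integer-valued. Given beliefs $f$, let $x_k$ be the mean move of ring player $k$ and $q^i$ the belief about principal player $i$. Let $\sigma$ and $\epsilon_j$ be the probabilities of move 1 for the starter and for counter $j$. Write $y=(q,\sigma,\epsilon)$, and let $\rho$ be the probability that all gates pass.

We first write down the payoff that we want the players to perceive. Rank the actions in $B^i$ as $0,\dots,|B^i|-1$, and put
$$S_{i\beta}(N):=|B^i|\sum_{b^{-i}}g^i(\beta,b^{-i})\prod_{l\ne i}N_{(l,b^l)}-\operatorname{rank}(\beta).$$
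For positive integer weights $N$, the maximizer over $\beta$ is the first best reply of player $i$ in $\Gamma$. It leads every other action by at least 1. Since $S_{i\beta}$ is multi-affine,
$$\hat S_{i\beta}(\epsilon):=S_{i\beta}(1/\epsilon)\prod_{l}\prod_{\beta'\in B^l}\epsilon_{(l,\beta')}$$
is a multi-affine polynomial, where $1/\epsilon$ is taken coordinatewise. Define
$$D_0:=\sum_{i,\beta}q^i(\beta)\hat S_{i\beta}(\epsilon)+\sum_{k=0}^{r-1}x_k\Big(\epsilon_{k+r}-\epsilon_k+\tfrac12\epsilon_k\epsilon_{k+r}\Big),\tag{1}$$
$$D:=\kappa\Big[D_0-\Lambda\Big(\sigma+\sum_{j\in J}\epsilon_j\Big)\Big].$$
Here $\Lambda:=\lceil2\max|D_0|\rceil+1$, and $\kappa>0$ is a rational number for which $\max|D|\le\eta$. The maxima are over all beliefs.

Next we correct $D$ so that it agrees with $u$ wherever $c\in C$. With coordinate indices taken modulo $r$, let
$$\phi_j(x):=\prod_{k\in\{j-1,j\}}\frac{1+c^j_kx_k}{2}\prod_{k\notin\{j-1,j\}}c^j_kx_k .$$
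Coordinate $j-1$ has the value $c^j_{j-1}$ exactly on $c^j,\dots,c^{j+r-1}$. Coordinate $j$ has the value $c^j_j$ exactly on $c^{j-r+1},\dots,c^j$. Therefore $\phi_j$ equals 1 at $c^j$ and 0 on the rest of $C$. Also $|\phi_j|\le1$ on $[-1,1]^r$.

Let $u(c^j,y)$ be the expected payoff of the main part when the ring plays $c^j$. Define the multi-affine function
$$W(x,y):=D(x,y)+\sum_{j\in\mathbb Z_{2r}}\phi_j(x)\big[u(c^j,y)-D(c^j,y)\big].\tag{2}$$
Each bracket has absolute value at most $M$. Let $\bar L(y)\in[1,|J|+2]$ be the mean of $L$ when the ring plays $c^0$. By (U1),
$$|W(x,y)+\phi_0(x)\bar L(y)|\le(4r+1)\eta<\tfrac12.\tag{3}$$

**Lemma 1.** *There are numbers $\theta_\omega\in(0,1)$, rational if $u$ is rational, with the following property. Call $f$ tuned if each tuner $\omega$ plays 1 with probability $\theta_\omega$ under $f$. For tuned $f$, the expected payoff of the main part is $W$, and*
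$$V(f)\ge\rho\,\Pr\nolimits_x[c\notin C],\tag{4}$$
*where $\Pr_x$ is the product distribution with means $x_k$.*

*Proof.* By (3), $|W|<M-1$. By (U2), the equation
$$(1-\theta_\omega)u(\omega,0)+\theta_\omega u(\omega,1)=W(\omega)$$
has a solution in $(0,1)$, which is rational if $u$ is. The expected payoff of the main part then equals $W$ at every pure profile with $c\notin C$. By (2), it also equals $W$ at every pure profile with $c\in C$. Both functions are multi-affine, so they coincide.

Move 1 is the better move at both nodes of tuner $\omega$. At his node in the main part, it gains $u(\omega,1)-W(\omega)>1$. Summing the gaps of the tuners gives (4). ∎

If the beliefs are tuned and $\rho>0$, the best replies of the players in steps 1 and 2 are therefore their best replies under $W$.

**Lemma 2.** *Suppose that $f$ is tuned, $\rho>0$, and $\epsilon_j=1/N_j$ for all $j\in J$, with integers $1\le N_j\le\tau$. Suppose also that*
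$$4rM\|x\|_\infty^{\,r-3}<\kappa\tau^{-K}.\tag{5}$$
*Then the following are the unique best replies:*

- *for the starter and each counter, move 0;*
- *for principal player $i$, his first best reply in $\Gamma$ to the weights $N_{(l,\beta)}$;*
- *for ring player $k$, move $+1$ if $d_k:=N_k-N_{k+r}\ge0$, and move $-1$ otherwise.*

*Proof.* Under $D$, these moves lead all alternatives by at least $\kappa$, $\kappa\tau^{-K}$ and $\kappa\tau^{-2}$, respectively. For the last bound, note that the coefficient of $x_k$ in (1) is $(d_k+\frac12)/(N_kN_{k+r})$.

Replace the belief about any one player by a pure move. Each $\phi_j$ retains at least $r-3$ of its factors $c^j_kx_k$, so $|W-D|\le2rM\|x\|_\infty^{r-3}$ at the resulting profile. By (5) and $K\ge2$, every lead remains positive under $W$. ∎

### C. Keeping the Play on the Ring

**Definition 1.** A state is *ready of age* $\tau_0$ if it has the following properties.

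- The beliefs are tuned, $\rho>0$, and all gates remember *pass*.
- Each counter remembers 0 and has weight 1 on move 1. All counters have the same integer total weight $w\in[1,\tau_0]$.
- Each ring player remembers $+1$ and has weight $\tau_0/2$ on each move.
- The principal players remember their first actions.

**Lemma 3.** *Let $\delta>0$, and let $\tau_0$ be sufficiently large. Start from a ready state of age $\tau_0$. If the starter remembers 0, or if we condition on his revising in the first round, then $\Pr[E_\Gamma]\ge1-\delta$.*

*Proof.* Let the age $\tau$ be $\tau_0$ plus the number of rounds played, and toss the ring players' coins in advance. Exclude the event that, at some age $\tau$, some ring player has failed to revise in each of the last $\lceil\sqrt\tau\rceil$ of these rounds. Its probability is at most $r\sum_{\tau>\tau_0}(\max_h\alpha^h)^{\sqrt\tau}$, which is below $\delta$ for large $\tau_0$. It is independent of the starter's coin.

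Let $N_j$ be the total weight of counter $j$. Call the move specified for ring player $k$ in Lemma 2 his *preferred move*. We prove by induction that the following hold at every age $\tau$.

- **(a)** So far, all gates have passed, the starter and the called counters have played 0, and the ring has played in $C$.
- **(b)** The ring remembers some $c^j$, and every ring player other than $j\bmod r$ remembers his preferred move.
- **(c)** $|d_k|\le\sqrt\tau+1$ for all $k$.

Initially the ring remembers $c^r$ and all $d_k=0$, so these statements hold.

Assume them at age $\tau$. By (a), no tuner has been reached, $\epsilon_j=1/N_j$, and $N_j-w$ counts the occurrences of the event watched by $j$. Since $c^{j+r}=-c^j$,
$$\tau x_k=\sum_{j=0}^{r-1}c^j_kd_j,\qquad\text{so}\qquad\|x\|_\infty\le\frac{2r}{\sqrt\tau}.\tag{6}$$
As $(r-3)/2\ge K+1$, this bound implies (5) for every $\tau\ge\tau_0$ once $\tau_0$ is large. Hence Lemma 2 applies.

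The starter and the called counters therefore play 0 in the next round. By (b), the ring plays $c^l$ with $l\in\{j,j+1\}$. If $l=j+1$, all ring players play their preferred moves. In either case, all but possibly player $l\bmod r$ do so, and only $d_{l\bmod r}$ changes. This preserves (a) and (b).

For (c), note that $d_k$ increases only at $c^k$, where player $k$ plays $-1$. It decreases only at $c^{k+r}$, where he plays $+1$. So an increase from a value $\ge0$, or a decrease from a value $\le-1$, means that he did not play his preferred move. He then failed to revise, and the ring repeated its previous profile.

Tracing backward, if $d_k$ has just increased to $d\ge1$, player $k$ failed to revise in the last $d$ rounds. If it has just decreased to $-d$, he failed to revise in the last $d-1$ rounds. Outside the excluded event, this gives (c) and completes the induction.

Lemma 2 thus applies in every round, and the principal players follow FP in $\Gamma$ with initial weights $w$. Finally, $\rho\to1$, and $x\to0$ by (6). Hence (4) gives $\liminf V(f_t)\ge1-2r2^{-r}>1/2$. ∎

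### D. Proof of Theorem 1

*Part (i).* Apply Lemma 3 to a ready initial state in which the starter remembers 0.

*Part (ii).* Suppose first that $u$ is rational. Let the initial moves be *stop* for the gates, 0 for the tuners, 1 for the starter and the counters, $c^0$ for the ring, and the first actions for the principal players. Let the initial beliefs be arbitrary. We prescribe finitely many coin outcomes, which together have positive probability.

The first phase treats the tuners in the order of their gates. Write $\theta_\omega=m'/m$ with integers $0<m'<m$. For $m$ consecutive rounds, the earlier gates pass and gate $\omega$ does not revise. Tuner $\omega$ first revises in the $(m-m'+1)$-st of these rounds. His node then has positive belief probability, so he switches to 1 and keeps that move. In the round after these $m$ rounds, gate $\omega$ revises and, by (U3), passes. When all tuners have been treated, the beliefs are tuned.

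The second phase consists of the first $2T$ rounds of the main part, where $T\ge2$. The starter and the principal players never revise in this phase, so all counters are always called. After its first round, $\rho>0$.

The counters revise only in the second round of the phase. The beliefs about steps 1 and 2 are then pure, with $c=c^0$ and $s=1$. By (U1), each counter gains more than $1-2\eta$ by switching to 0.

The ring players revise only in round $T+1$ of the phase, when $x=c^0$. Changing one coordinate of $c^0$ changes $\phi_0$ from 1 to 0 or $-1$. By (3) and $\bar L\ge1$, this strictly increases $W$. So all ring players switch to $+1$.

The resulting state is ready with $\tau_0=w=2T$. Choose $T$ large, let the starter revise in the next round, and apply Lemma 3.

For general $u\in\mathcal U_r$, use tuned initial beliefs, let the gates initially remember *pass*, and omit the first phase.

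*Part (iii).* Use the initial moves of the preceding paragraph. Let the initial beliefs be tuned, for the modified $D$ below, and give probability zero to a pass at the first gate. In round 1 all gates pass. Every move in the main part is a best reply in that round, so the remembered moves are played.

In round 2, by (U1) and (3), the starter and the called counters play 0 and the ring plays $c^r$. The principal players play a profile $\bar b$ that depends only on $u$.

We make two changes in (1). Every $x_k$ receives the coefficient of $x_0$. In each $S_{i\beta}$, every variable $N_{(l,\bar b^l)}$ is replaced by $N_{(l,\bar b^l)}-1$. Inequality (3) and Lemmas 1 and 2 hold as before, except that all ring players now follow the sign rule for $d_0$, and the principal players respond to the shifted weights. These weights all equal 1 after round 2.

As long as Lemma 2 applies, the ring alternates between $c^0$ and $c^r$. Hence $\|x\|_\infty\le1/\tau$ after $\tau\ge2$ rounds. By induction, (5) holds forever provided that $2^{r-3-K}>4rM/\kappa$. For fixed $\Gamma$, both $M$ and $\Lambda$ are $O(r)$, and we can take $1/\kappa=O(r^3)$. So the inequality holds for large $r$. Lemma 2 and (4) now give $E_\Gamma$, with the emulation starting in round 3. ∎

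**Remark 1.** Each player has a single information set. Theorem 1 therefore also applies to the alternative process discussed in [12], in which players choose best-reply strategies for the whole stage game.

## IV. FICTITIOUS PLAY WITH INERTIA IN GAMES WITH OBSERVED MOVES

A game has *observed moves* if it consists of stages of the following kind. At each stage, one or more players move simultaneously. Each profile of their moves leads to a terminal node, or to a new stage that begins a proper subgame. Example 1 is such a game.

**Theorem 2.** *Consider FP with inertia in a game with observed moves, and fix the initial state. For Lebesgue-almost every common payoff function, with probability one, the play-path is eventually constant and $f_t$ converges to a strategy $f^*$ with $V(f^*)=0$. If there is only one stage, the exceptional payoff functions lie in a closed null set that does not depend on the initial state.*

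We call a normal-form game with identical interests *regular* if it has finitely many equilibria and each equilibrium $p$ has two properties. First, the pure best replies of each player $i$ are exactly the moves in the support of $p^i$. Second, if $p$ is not pure, the Hessian at $p$ of the payoff, restricted to the face spanned by the supports, is nonsingular.

All common payoff functions outside a closed null set are regular [15, Theorems 1 and 2, Lemma 22]. With one player, a unique maximizer suffices.

Learning in later stages changes the payoffs perceived at earlier ones. The next lemma allows for this.

**Lemma 4.** *Consider FP with inertia in a single stage, where the best replies in round $t$ are computed from a common payoff function $v_t$ determined before that round's coins. Suppose that, almost surely, $\sum_t\|v_{t+1}-v_t\|<\infty$ and $\lim v_t$ belongs to a fixed countable set of regular games. Then the profile $a_t$ played in round $t$ is almost surely eventually constant.*

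Step 1 of the proof adapts [4]. Step 3 builds on the growth of the potential near mixed equilibria used in [8]. Step 4 uses the technique of holding a profile and then moving one player [5], [7].

*Proof.* We identify moves with unit vectors and write $\Delta_t:=\|v_{t+1}-v_t\|$. Note that $f_{t+1}-f_t=(a_t-f_t)/t+O(t^{-2})$.

*Step 1: the beliefs converge.* Let $V_t$ be the sum of the optimality gaps of $f_t$ under $v_t$. By the Borel–Cantelli lemma, for all large $t$, every player has revised during $[t-\sqrt t,t]$. His move in round $t$ is then optimal up to an error
$$O\Big(t^{-1/2}+\sum_{t-\sqrt t\le s<t}\Delta_s\Big).$$
These errors, divided by $t$, are summable. A first-order expansion shows that $v_{t+1}(f_{t+1})-v_t(f_t)$ equals $V_t/t$ up to summable terms. Hence $\sum_tV_t/t<\infty$.

For $t\le t'\le(1+\delta)t$, we have $|V_{t'}-V_t|\le O(\delta)+o(1)$. It follows that $V_t\to0$. The limit game has finitely many equilibria and $f_{t+1}-f_t\to0$, so $f_t$ converges to one of them. If that equilibrium is pure, it is strict, and the play is eventually constant.

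There are only countably many other possible limits. Fix a regular game $v$ and a non-pure equilibrium $p$ of $v$. It remains to show that the event $\mathcal A:=\{v_t\to v,\ f_t\to p\}$ is null.

*Step 2: local coordinates.* Let $\Sigma$ be the set of pure profiles in the support of $p$, and let $T$ be the tangent space of the corresponding face. Let $\Psi:T\to T$ be the restricted Hessian. It is symmetric and invertible, and its diagonal block for each player is zero. For $a\in\Sigma$, put $\nu_a:=\Psi(a-p)\ne0$.

Let $\pi_t$ be the orthogonal projection onto $T$ of the payoff vector $(v_t(\beta,f_t^{-i}))_{i,\beta}$, and put $y_t:=t\pi_t$. On $\mathcal A$, we have $\pi_t\to0$, and eventually all best replies and remembered moves lie in the supports. From then on,
$$y_{t+1}-y_t=\pi_{t+1}+t(\pi_{t+1}-\pi_t)=\nu_{a_t}+\xi_t,$$
where $|\xi_t|\le o(1)+O(t\Delta_t)$. By Kronecker's lemma, on $\mathcal A$,
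$$|y_t|=o(t),\qquad\sum_{s\le t}|\xi_s|=o(t).\tag{7}$$

Call an interval of rounds *quiet* if all best replies and remembered moves in it lie in the supports and $\sum|\xi_t|\le1$ over it. In such an interval, the best replies of player $i$ are the maximizers of $y_t^i$ over his support. By (7), on $\mathcal A$, the non-quiet intervals of any fixed length have density zero.

*Step 3: growth away from the origin.* Since $p$ is interior to its face, there is $c_0>0$ with
$$\max_{a\in\Sigma}\langle y,a-p\rangle\ge c_0|y|\qquad\text{for all }y\in T.\tag{8}$$
For a small $\gamma>0$, define
$$Q(y):=\tfrac12\langle y,\Psi^{-1}y\rangle,\qquad F:=Q^2+\gamma^2|y|^4,\qquad\Phi:=Q/F^{1/4},$$
with $\Phi(0)=0$. The function $\Phi$ is positively homogeneous of degree one and smooth off the origin. So it is Lipschitz, and its second derivatives are $O(1/|y|)$. Differentiation gives
$$\langle\nabla\Phi(y),\nu_a\rangle=F^{-5/4}\Big[\big(F-\tfrac12Q^2\big)\langle y,a-p\rangle-\gamma^2Q|y|^2\langle y,\nu_a\rangle\Big].$$
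We have $F-Q^2/2\ge F/2$ and $\gamma|Q||y|^2\le F/2$. Therefore, if $y\neq0$ and $\langle y,a-p\rangle\ge c_0|y|/2$, then
$$\langle\nabla\Phi(y),\nu_a\rangle\ge\tfrac12F^{-1/4}|y|\big(c_0/2-\gamma|\nu_a|\big)\ge c_1\tag{9}$$
for a constant $c_1>0$, once $\gamma$ is fixed small enough.

Divide time into blocks of $\ell$ rounds, and let $Y_k$ be the value of $y_t$ at the start of block $k$. Let $\chi_k$ count the rounds of that block at whose end some player has not yet revised within the block. The $\chi_k$ are i.i.d., and their mean is bounded independently of $\ell$.

Suppose that block $k$ is quiet and $|Y_k|\ge R$. Within the block, $|y_t-Y_k|=O(\ell)$. By (8), each of its last $\ell-\chi_k$ profiles satisfies $\langle Y_k,a_t-p\rangle\ge c_0|Y_k|-O(\ell)$. If $R$ is large in terms of $\ell$, then (9) and a Taylor expansion at $Y_k$ give
$$\Phi(Y_{k+1})-\Phi(Y_k)\ge X_k:=c_1\ell-c_2(\chi_k+1),\tag{10}$$
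where $c_2$ does not depend on $\ell$. Fix $\ell$ so that $\mathbb E X_k>0$, and then fix $R$.

*Step 4: the blocks with $|Y_k|<R$ have density zero on $\mathcal A$.* Suppose that $|Y_k|<R$. We describe a schedule of revisions that drives $\Phi$ above $\max_{|y|\le R}\Phi(y)$, provided that the rounds involved form a quiet interval.

If the current profile $a$ is repeated $m$ times from a bounded value of $y$, then $y=m\nu_a+O(1)$. If $Q(\nu_a)>0$, this makes $\Phi(y)$ as large as desired.

Otherwise $\langle\nu_a,a-p\rangle=2Q(\nu_a)\le0$. By (8), some player's move $a^i$ does not maximize $\nu_a^i$ over his support. For large $m$, all his best replies do maximize it. Let this player alone revise, producing a profile $a'$. Since the diagonal blocks of $\Psi$ vanish,
$$Q(\nu_{a'})-Q(\nu_a)=\langle\nu_a,a'-a\rangle>0.$$
After at most $|\Sigma|$ such steps, we reach the first case.

The total duration is uniformly bounded. By prolonging the last repetition, we make it exactly $n_0$ blocks, for a constant $n_0$. If quietness fails, the rest of the schedule is arbitrary. The schedule prescribes boundedly many coins, so its conditional probability is bounded below.

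For $n>n_0$, let $E_k$ be the event that $|Y_k|<R$, the schedule is followed, and all partial sums of $X_{k+n_0},\dots,X_{k+n-1}$ are nonnegative. A random walk with positive drift stays nonnegative with positive probability. So, on $\{|Y_k|<R\}$, the probability of $E_k$ given the past is at least some $\lambda>0$ that does not depend on $n$.

If $E_k$ occurs and these $n$ blocks form a quiet interval, then (10) gives, inductively, $|Y_j|>R$ for $k+n_0\le j\le k+n$. Any $n$ consecutive indices contain at most $n_0$ such $k$. Thus, on $\mathcal A$, the indices at which $E_k$ occurs have upper density at most $n_0/n$.

Apply the strong law for bounded martingale differences to the indicators of $E_k$, along each residue class modulo $n$. Almost surely on $\mathcal A$, the indices with $|Y_k|<R$ have upper density at most $n_0/(\lambda n)$. Letting $n\to\infty$ proves the assertion.

*Step 5: conclusion.* Almost surely on $\mathcal A$, inequality (10) holds outside a set of blocks of density zero. By (7) and the Lipschitz property, the exceptional blocks among the first $k$ change $\Phi$ by $o(k)$ in total. The $X_k$ are bounded, so the strong law gives $\liminf_k\Phi(Y_k)/k\ge\mathbb E X_1>0$. This contradicts $|y_t|=o(t)$. Hence $\mathcal A$ is null. ∎

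*Proof of Theorem 2.* Let $\mathcal F_0$ be the set of strategies in which each $f(\cdot|h)$ is either pure or attainable from the initial state by finitely many visits to $h$. This set is countable.

For each stage and each $f\in\mathcal F_0$, the continuation payoffs under $f$ define a normal-form game. This game is a linear function of $u$. The linear map is onto, because different profiles lead to disjoint sets of terminal nodes. Hence, for almost every $u$, all these games are regular. Fix such a $u$.

We show by backward induction that, almost surely, each stage is either visited finitely often or eventually sees the same profile at every visit. Suppose that this holds for all stages after a given one. The beliefs at those stages are eventually monotone in each coordinate, and their limits are of the kind allowed in $\mathcal F_0$. The continuation payoffs of the given stage therefore have finite total variation and converge to one of the countably many regular games above.

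From its second visit on, the given stage has positive belief probability, so its best replies are those of the continuation game. Index its coins and continuation payoffs by its visits. If the visits cease, extend this process using the unused coins and the last continuation game. Lemma 4 applies and completes the induction.

Following the stages from the root, we find that the play-path is eventually constant. The beliefs converge to a strategy $f^*$ that follows this path with probability one. Each move on the path is a best reply at infinitely many revisions, so its gap at $f^*$ is zero by continuity. All other information sets have probability zero under $f^*$, so $V(f^*)=0$. With one stage, the argument requires only that $u$ itself be regular. ∎

## V. CONCLUSIONS AND FUTURE WORKS

FP based on observed play-paths can reproduce, inside an identical-interest game, the FP dynamics of any finite game with rational payoffs. Consequently, the Monderer–Shapley theorem does not extend to all game trees, and inertia with distinct payoffs does not restore convergence. When moves are observed after each stage, inertia alone suffices for almost every payoff function.

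Two questions remain. Theorem 1 gives failure on an open set of payoff functions when the initial state may depend on the payoffs, and on a dense subset of that set for a fixed initial state. It does not decide whether, with inertia and a fixed initial state, failure can occur on a set of positive measure. The construction also uses many players, and we do not know how few would suffice.

## REFERENCES

[1] G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*, Wiley, 1951.

[2] J. Robinson, "An iterative method of solving a game," *Annals of Mathematics*, vol. 54, 1951.

[3] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, Princeton University Press, 1964.

[4] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *Journal of Economic Theory*, vol. 68, 1996.

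[5] H. P. Young, *Strategic Learning and Its Limits*, Oxford University Press, 2004.

[6] B. Swenson, C. Eksin, S. Kar, and A. Ribeiro, "Distributed inertial best-response dynamics," *IEEE Transactions on Automatic Control*, vol. 63, 2018.

[7] J. R. Marden, G. Arslan, and J. S. Shamma, "Joint strategy fictitious play with inertia for potential games," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[8] B. Swenson, R. Murray, and S. Kar, "On best-response dynamics in potential games," *SIAM Journal on Control and Optimization*, vol. 56, 2018.

[9] B. Swenson and H. V. Poor, "Smooth fictitious play in $N\times2$ potential games," arXiv:1912.00251, 2019.

[10] D. Fudenberg and D. M. Kreps, "Learning in extensive-form games I. Self-confirming equilibria," *Games and Economic Behavior*, vol. 8, 1995.

[11] E. Hendon, H. J. Jacobsen, and B. Sloth, "Fictitious play in extensive form games," *Games and Economic Behavior*, vol. 15, 1996.

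[12] J. Castiglione and G. Arslan, "Fictitious play in extensive-form games of imperfect information," arXiv preprint, April 2025.

[13] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *Conference on Learning Theory*, 2021.

[14] D. Fudenberg and D. M. Kreps, "Learning mixed equilibria," *Games and Economic Behavior*, vol. 5, 1993.

[15] B. Swenson, R. Murray, and S. Kar, "Regular potential games," *Games and Economic Behavior*, vol. 124, 2020. Statement numbers refer to arXiv:1707.06466.
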